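# Exact Mixing Thresholds for Two Resampling-free Kernel Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much serial dependence the self-normalized kernel tests of Ghoshal and Shao (2026) for goodness-of-fit and for a change point can tolerate. Fix a bounded, continuous, characteristic kernel, a marginal distribution that is not a point mass, and a nonincreasing sequence $a_m$. The goodness-of-fit statistic has its pivotal null limit for every stationary series with this marginal and strong mixing coefficients at most $a_m$ if and only if $a_m=O(1/m)$. For the change point statistic, the condition is $a_m=o(1/m)$. Beyond the first threshold, the false rejection probability can tend to one along a subsequence. No assumption on the long-run variance is needed, and the positive results extend to unbounded kernels under quantile conditions. They also reach beyond the functional central limit theorem: both cover a series whose embedded partial sums have no nonzero limit law under any scalar normalization.

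## 1 Introduction

A test for time series is useful only if its critical values remain correct under dependence of unknown form. Self-normalization (Shao, 2010) achieves this without estimating a long-run variance. Combined with sample splitting and projection, it also handles parameters of large dimension (Kim and Ramdas, 2024; Gao, Wang and Shao, 2023). Ghoshal and Shao (2026; GS hereafter) carried the approach into a reproducing kernel Hilbert space (RKHS). They derive pivotal null limits for a goodness-of-fit test and a change point test from a functional central limit theorem (FCLT) for the embedded series. They verify the FCLT when, for some $\delta>0$,
$$
\mathbb EK(Y_0,Y_0)^{1+\delta/2}<\infty,\qquad \sum_m\alpha(m)^{\delta/(2+\delta)}<\infty. \tag{1}
$$

In this article, we find exactly how far the mixing condition can be relaxed. Consider a fixed bounded characteristic kernel and all stationary series with a given nondegenerate marginal and $\alpha(m)\le a_m$, where $a_m$ is nonincreasing. The two tests turn out to have different thresholds.

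- The goodness-of-fit limit holds for every such series if and only if $\sup_m ma_m<\infty$.
- The change point limit holds for every such series if and only if $ma_m\to0$.

For unbounded kernels, the summability in (1) can be replaced by $\alpha(m)=O(m^{-1-2/\delta})$ for both tests. For goodness-of-fit, no slower rate suffices in general.

Near these thresholds there may be no limiting Brownian motion in the RKHS on which to condition. We therefore study the inner product of the training and testing sums directly. The key observation is that suitably truncated covariance operators increase with the time scale, up to summable errors. Either their Hilbert–Schmidt norms diverge, and the resulting fluctuations dominate the few large blocks, or they converge, and large blocks contribute nothing in the limit. The change point test also requires control of short excursions, which is possible at rate $o(1/m)$ but not at rate $1/m$.

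The closest earlier results are central limit theorems. With $\kappa(m)$ as in Section 3, the Hilbert space FCLT holds if $\sum_m\kappa(m)/m<\infty$ (Dedecker and Merlevède, 2003, extending Doukhan, Massart and Rio, 1994). For bounded kernels, this means summable mixing coefficients. Merlevède and Peligrad (2000) treat real sequences under $\kappa(m)\to0$ and a linear lower bound on the variance. Merlevède (2003) extends their theorem to Hilbert spaces under further second-order assumptions. At the rate $O(1/m)$, Bradley (1989) has a finite-state counterexample to the central limit theorem; see Bradley (2025) for a recent account. Our goodness-of-fit theorem includes that rate. Proposition 2 shows that no FCLT in the RKHS covers the range of either positive theorem.

Our counterexamples use rare long episodes on widely separated scales, following Davydov (1973), Herrndorf (1983) and Bradley (1997). Giraudo and Volný (2014) used coboundaries to destroy an invariance principle while preserving a central limit theorem, and we use that device for the change point test. Here the marginal and the mixing envelope are prescribed, and the failure is shown to produce false rejections.

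Section 2 describes the statistics and a family of examples. Section 3 states the results, and Section 4 concludes. All proofs are in the appendices.

We write $\overset D\to$ for convergence in distribution and $\leadsto$ for weak convergence in $D[0,1]$. The process $B$ is a standard Brownian motion, and $B^\circ(r)=B(r)-rB(1)$. For operators, $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm and $\preceq$ is the positive semidefinite order. Constants $C$ may depend on the series, the kernel and the splitting ratio.

## 2 Methodology

### 2.1 Kernels and Mixing

Let $K$ be a continuous positive definite kernel on a Polish space, and let $\mathcal H$ be its separable RKHS. A law $P$ with $\int K(y,y)^{1/2}P(dy)<\infty$ has mean embedding $\mu_P=\int K(y,\cdot)P(dy)$. The kernel is *characteristic* if this map is injective.

Throughout, $K$ is characteristic and depends neither on $n$ nor on the data. The series $\{Y_t\}_{t\in\mathbb Z}$ is strictly stationary, its marginal $P$ is not a point mass, and $\mathbb EK(Y_0,Y_0)<\infty$. Put
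$$
X_t=K(Y_t,\cdot)-\mu_P,\qquad S_m=X_1+\dots+X_m .
$$
The coefficient $\alpha(m)$ is the supremum of $|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)|$ over $E\in\sigma(Y_t:t\le0)$ and $F\in\sigma(Y_t:t\ge m)$. The coefficient $\beta(m)\ge\alpha(m)$ is the total variation distance between the joint law of these two parts of the series and the product of their laws.

### 2.2 Goodness-of-Fit Testing

Under the null hypothesis, $P$ is known. Fix $\eta\in(0,1)$ and set $m_1=\lfloor n\eta\rfloor$, $N=n-m_1$ and $A_n=S_{m_1}/\sqrt n$. Define
$$
z_k=n^{-1/2}\langle A_n,S_{m_1+k}-S_{m_1}\rangle,\qquad z_k^\circ=z_k-\frac kNz_N,\qquad 0\le k\le N. \tag{2}
$$
The statistic, written $\sqrt{m_2}\,U_n$ in GS, and its pivotal limit are
$$
U_n=\frac{z_N}{\{N^{-1}\sum_{k=1}^N(z_k^\circ)^2\}^{1/2}},\qquad U=\frac{B(1)}{\|B^\circ\|_{L^2}} .
$$
We set $0/0=0$ and $x/0=\pm\infty$ according to the sign of $x\ne0$.

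### 2.3 Change Point Testing

Now fix $\eta\in(0,1/2)$ and use (2) with $N=n-2m_1$ and
$$
A_n=(S_{m_1}-S_n+S_{n-m_1})/\sqrt n .
$$
The unknown $\mu_P$ cancels from $z_k^\circ$. Let $\Delta_r$ be the tent function through $(0,0)$, $(r,1)$ and $(1,0)$, extended to $r\in\{0,1\}$ by continuity in $L^2[0,1]$. The statistic of GS can be written as
$$
G_n=\max_{0<k<N}\frac{z_k^\circ}{\{N^{-1}\sum_{t=1}^N(z_t^\circ-z_k^\circ\Delta_{k/N}(t/N))^2\}^{1/2}} .
$$
Its pivotal limit is
$$
G=\sup_r\Psi(B^\circ,r,B^\circ(r)),\qquad \Psi(x,r,y)=\frac{y}{\|x-y\Delta_r\|_{L^2}} .
$$
Both tests reject for large values.

### 2.4 Window Processes

Take integers $\ell_1<\ell_2<\cdots$ and probabilities $p_j$ with $\sum_j\ell_jp_j<\infty$. Independently for all $j\ge1$ and $s\in\mathbb Z$, declare $\{s+1,\dots,s+\ell_j\}$ an *active window of level $j$* with probability $p_j$. Give each window an independent symmetric sign.

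In a *window process*, $Y_t$ is obtained by a shift-invariant rule from the active windows containing $t$ and an independent uniform variable attached to $t$. Such a process is stationary, and Lemma C.5 gives
$$
\beta(m)\le3\sum_{j:\ell_j>m}\ell_jp_j . \tag{3}
$$

## 3 Asymptotic Theory

Let $Q(u)=\inf\{x\ge0:\mathbb P(\|X_0\|>x)\le u\}$ and
$$
\kappa(m)=m\int_0^{\alpha(m)}Q^2(u)\,du .
$$

**Assumption 1.** $\sup_m\kappa(m)<\infty$.

**Assumption 2.** $\kappa(m)\to0$.

**Proposition 1.** *If $K$ is bounded, Assumptions 1 and 2 are equivalent to $\alpha(m)=O(1/m)$ and $\alpha(m)=o(1/m)$, respectively. For general $K$, both hold if $\mathbb EK(Y_0,Y_0)^{1+\delta/2}<\infty$ and $\alpha(m)=O(m^{-1-2/\delta})$ for some $\delta>0$. In particular, both hold under (1).*

Even the stronger assumption does not yield a central limit theorem in $\mathcal H$.

**Proposition 2.** *Let $K(x,y)=e^{-(x-y)^2}$ on $\mathbb R$. There is a stationary series with nondegenerate marginal and $\beta(m)=o(1/m)$ such that, for any constants $b_n>0$, the only possible limit in distribution of $S_n/b_n$ in $\mathcal H$ is zero.*

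Below, $(a_m)_{m\ge1}$ is a nonnegative nonincreasing sequence.

### 3.1 Goodness-of-Fit Testing

**Theorem 3.1.** *Under Assumption 1, $U_n\overset D\to U$.*

**Theorem 3.2.**

1. *Let $K$ be bounded, let $P$ be any law other than a point mass, and suppose $\sup_m ma_m=\infty$. There are a stationary series with marginal $P$ and $\beta(m)\le a_m$ for all $m$, and integers $n_j\to\infty$, such that $U_{n_j}\to+\infty$ in probability.*
2. *Let $K(x,y)=xy+e^{-(x-y)^2}$ on $\mathbb R$, let $\delta>0$, and suppose $\sup_m m^{1+2/\delta}a_m=\infty$. The same conclusion holds for some marginal with $\mathbb EK(Y_0,Y_0)^{1+\delta/2}<\infty$.*

**Remark 1.** Self-normalization requires that the projected sums actually fluctuate. In GS this enters through division by a long-run variance. We need no separate assumption, because the characteristic property supplies the required lower bound (Lemma C.3).

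### 3.2 Change Point Testing

**Theorem 3.3.** *Under Assumption 2, $G_n\overset D\to G$.*

**Theorem 3.4.** *Let $K$ be bounded, let $P$ be any law other than a point mass, and suppose $\limsup_m ma_m>0$. There are a stationary series with marginal $P$ and $\beta(m)\le\min(a_m,6/m)$ for all $m$, and integers $n_j\to\infty$, such that*
$$
\liminf_j\mathbb P(G_{n_j}>c)>\mathbb P(G>c)\qquad\text{for every }c>8/3 .
$$

**Remark 2.** The simulated 10% critical value of $G$ is $4.32$ (Gao, Wang and Shao, 2023), so Theorem 3.4 covers the usual significance levels. On the same series, the goodness-of-fit test is asymptotically exact. The partial sums have tall, narrow excursions, which affect a maximum but not an $L^2$ norm.

Combining Proposition 1 with the four theorems gives the thresholds.

**Corollary 3.5.** *Let $K$ be bounded and let $P$ not be a point mass. Consider the stationary series with marginal $P$ and $\alpha(m)\le a_m$ for all $m$. Then $U_n\overset D\to U$ for each of them if and only if $a_m=O(1/m)$, and $G_n\overset D\to G$ for each of them if and only if $a_m=o(1/m)$.*

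## 4 Conclusion

For bounded characteristic kernels, the exact mixing rates for the two null limits are $O(1/m)$ and $o(1/m)$. The tests remain valid for some series whose embedded partial sums have no nondegenerate limit. Our convergence statements hold for each fixed series, and we do not claim uniformity over a mixing class. The independence test of GS and data-dependent bandwidths are not treated here.

## Appendix A: Basic Tools

**Covariance inequality.** Let $\xi,\zeta$ be square-integrable elements of a separable Hilbert space, measurable with respect to $\sigma(Y_t:t\le0)$ and $\sigma(Y_t:t\ge m)$. Let $Q_\xi,Q_\zeta$ be the upper quantile functions of their norms. With a universal constant,
$$
|\mathbb E\langle\xi,\zeta\rangle-\langle\mathbb E\xi,\mathbb E\zeta\rangle|\le C\int_0^{\alpha(m)}Q_\xi Q_\zeta \tag{A.1}
$$
(Merlevède, Peligrad and Utev, 1997; Dehling, 1983, for bounded variables). For complex variables of modulus at most one, we use the classical covariance bound $16\alpha(m)$.

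Since $Q$ is nonincreasing, $\kappa(m)\ge m\alpha(m)\mathbb E\|X_0\|^2$. Our standing conditions give $\mathbb E\|X_0\|^2>0$. Assumption 1 therefore implies $\alpha(m)\le C/m$ and $|\mathbb E\langle X_0,X_m\rangle|\le C/m$. Hence, for $m\ge2$ and $I\subset\{1,\dots,m\}$,
$$
\mathbb E\Big\|\sum_{t\in I}X_t\Big\|^2\le C|I|\log m,\qquad \mathbb E\max_{j\le m}\|S_j\|^2\le Cm\log^3m . \tag{A.2}
$$
The second bound follows from the first by decomposition into dyadic intervals. Both also hold for the centered version of $X_t1\{\|X_t\|\le x\}$, uniformly in $x$.

**Schmidt's theorem** (Schmidt, 1977). If the partial sums of a stationary ergodic real sequence $\xi_t$ form a tight family, then $\xi_t=g_{t-1}-g_t$, where the $g_t$ are the shifts of one real measurable function.

**Rosenthal's inequality.** For independent centered Hilbert-valued $y_i$ and integers $k\ge1$,
$$
\mathbb E\Big\|\sum y_i\Big\|^{2k}\le C_k\Big\{\Big(\sum\mathbb E\|y_i\|^2\Big)^k+\sum\mathbb E\|y_i\|^{2k}\Big\}.
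$$

**Continuity of the change point functional.** Suppose that, after a positive rescaling, the step functions $z^\circ_{\lfloor N\cdot\rfloor}$ converge in $L^2$ to a function $x$ that is not a multiple of any $\Delta_r$. Suppose also that the sets $\{(k/N,z_k^\circ):0<k<N\}$ converge in Hausdorff distance to a compact set $\mathcal C$. Then
$$
G_n\to\max_{(r,y)\in\mathcal C}\Psi(x,r,y). \tag{A.3}
$$
Indeed, the step approximations of $\Delta_r$ converge in $L^2$ uniformly in $r$, and $\|x-y\Delta_r\|_{L^2}$ is continuous and positive in $(r,y)$.

## Appendix B: Proofs of Main Results

Put $R_k^2=2^kk^{10}$. For large $n$, choose $k$ with $R_k^2\le n<R_{k+1}^2$ and set $L=2^k$. Thus $n/L\asymp\log^{10}n$. Define
$$
\Sigma_n(u)=L^{-1}\mathbb E\big[S_L\otimes S_L\,1\{\|S_L\|\le u\sqrt n\}\big],\qquad \sigma_n=\|\Sigma_n(1)\|_{HS}.
$$
Under Assumption 1, Lemmas C.1–C.3 give
$$
\mathbb P(\|S_L\|>u\sqrt n)\le\frac{\omega_LL}{u^2n}\qquad(u\ge1/\log n), \tag{B.1}
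$$
$$
\liminf_n\sigma_n>0,\qquad \|\Sigma_n(v)-\Sigma_n(u)\|_{HS}=o(\sigma_n)\quad(0<u<v\text{ fixed}). \tag{B.2}
$$
Here $\omega_L$ is bounded, and $\omega_L\to0$ under Assumption 2.

### B.1 Proof of Theorem 3.1

Steps 1–3 and the decomposition in Step 4 apply to both tests.

**Step 1: blocks.** By (B.2), choose $u_n\to0$, with $u_n\ge1/\log n$, so slowly that
$$
\|\Sigma_n(1/u_n)-\Sigma_n(u_n)\|_{HS}=o(\sigma_n).
$$
Put $v_n=1/u_n$ and $q=\lceil\sqrt n\rceil$. Cut each training segment and the testing segment, from the left, into *periods* of length $L+2q$ and a shorter leftover. The middle $L$ indices of a period form a *block*, and the other indices form two gaps.

Let $\zeta_i$ be the sum of $X_t/\sqrt n$ over block $i$. Let $\zeta_i'$ and $\zeta_i''$ be the centered versions of $\zeta_i1\{\|\zeta_i\|\le u_n\}$ and $\zeta_i1\{u_n<\|\zeta_i\|\le v_n\}$. On the event $\mathcal E_n=\{\max_i\|\zeta_i\|\le v_n\}$,
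$$
\zeta_i=\zeta_i'+\zeta_i''+d_n,\qquad d_n=-\mathbb E[\zeta_i1\{\|\zeta_i\|>v_n\}].
$$
There are at most $n/L$ blocks. Applying and integrating (B.1),
$$
\mathbb P(\mathcal E_n^c)\le\omega_L/v_n^2\to0,\qquad (n/L)\|d_n\|\le2\omega_L/v_n\to0. \tag{B.3}
$$
Set $\Gamma_n=(n/L)\operatorname{Cov}(\zeta_i')$ and $s_n=\|\Gamma_n\|_{HS}$. The same integration gives $\|\Gamma_n-\Sigma_n(u_n)\|_{HS}\le CL/(nu_n^2)\to0$. Therefore
$$
s_n\sim\sigma_n,\qquad (n/L)\|\operatorname{Cov}(\zeta_i'')\|_{HS}=o(s_n). \tag{B.4}
$$

Let $\bar A,A',A'',A^0$ be the sums of $\zeta_i,\zeta_i',\zeta_i'',d_n$ over the training blocks, with the signs these blocks have in $A_n$. Let $T_j,T_j',T_j'',T_j^0$ be the corresponding sums over the first $j$ testing blocks. With $j(r)=\lfloor Nr/(L+2q)\rfloor$, define
$$
Z_n(r)=z_{\lfloor Nr\rfloor}/s_n,\qquad Z_n^*(r)=\langle A',T'_{j(r)}\rangle/s_n .
$$
The numbers of training and testing blocks are asymptotic to $c_1n/L$ and $c_2n/L$, with $c_1,c_2>0$.

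**Step 2: comparison of moments.** Consider a product of a fixed number of inner products, each pairing one of $A',A'',A^0$ with one of $T_j',T_j'',T_j^0$, where $j$ may vary. It expands into $(\log n)^{O(1)}$ terms. In each term, collect the factors from the same block into a tensor product. The term is then a multilinear form of norm at most one, evaluated at tensors of norm at most $(\log n)^{O(1)}$.

Lemma C.4 and $\alpha(q)\le Cn^{-1/2}$ show that the expectation of the product changes by $O(n^{-1/3})$ when the blocks are replaced by independent copies. The bound is uniform in the indices $j$.

**Step 3: the main term.** Let $\lambda_{n,1}\ge\lambda_{n,2}\ge\cdots$ be the eigenvalues of $\Gamma_n/s_n$, so that $\sum_l\lambda_{n,l}^2=1$. From any subsequence, extract one along which $\lambda_{n,l}\to\lambda_l$ for every $l$. We claim that along it
$$
Z_n^*\leadsto\Lambda B,\qquad \Lambda^2=c_1c_2\Big(\sum_l\lambda_l^2\chi_l^2+1-\sum_l\lambda_l^2\Big), \tag{B.5}
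$$
where the $\chi_l$ are independent standard normals, independent of $B$. Note that $\Lambda>0$ almost surely.

Suppose first that the blocks are independent. The vector $\Theta_n=\Gamma_n^{1/2}A'/s_n$ is a sum of independent centered vectors of norm at most $Cu_n$. Its covariance is $(c_1+o(1))\Gamma_n^2/s_n^2$. By Rosenthal's inequality, every moment of $\|\Theta_n\|$ is bounded.

By Lindeberg's theorem, the first $d$ coordinates of $\Theta_n$ in the eigenbasis converge to $(\sqrt{c_1}\lambda_l\chi_l)_{l\le d}$. The squared norm of the remaining coordinates has variance at most
$$
2\sum_{l>d}\lambda_{n,l}^4+Cu_n^2\le2/d+Cu_n^2 .
$$
Letting $n\to\infty$ and then $d\to\infty$ gives $c_2\|\Theta_n\|^2\overset D\to\Lambda^2$.

Given $A'$, the process $Z_n^*$ has independent centered increments and variance $(c_2r+o(1))\|\Theta_n\|^2$ at time $r$. For $\|x\|\le2u_n$ and $k\ge2$, Rosenthal's inequality gives
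$$
\mathbb E\langle A',x\rangle^{2k}\le C_k\langle\Gamma_nx,x\rangle\{(u_n^2s_n)^{k-1}+u_n^{4k-4}\}.
$$
Summing over the testing blocks, and using $\sum_j\mathbb E\langle\Gamma_n\zeta_j',\zeta_j'\rangle\le s_n^2$, we obtain
$$
s_n^{-2k}\sum_j\mathbb E\langle A',\zeta_j'\rangle^{2k}\le C_k\{(u_n^2/s_n)^{k-1}+(u_n^2/s_n)^{2k-2}\}\to0 .
$$
Lyapunov's theorem, applied conditionally on $A'$, yields the finite-dimensional convergence in (B.5). Conditional use of Rosenthal's inequality bounds all moments of $Z_n^*(r)$, so all mixed moments converge as well.

By Step 2, these moments have the same limits for the actual blocks. Jensen's inequality gives $\mathbb E\Lambda^{2k}\le\mathbb E\chi_1^{2k}$. The finite-dimensional laws of $\Lambda B$ thus have moment generating functions near zero and are determined by their moments. Finite-dimensional convergence therefore holds for the actual blocks.

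Finally, for $r_1\le r_2\le r_3$,
$$
\mathbb E\big[(Z_n^*(r_2)-Z_n^*(r_1))^2(Z_n^*(r_3)-Z_n^*(r_2))^2\big]\le C(r_3-r_1)^2 .
$$
Indeed, the left side vanishes unless $r_3-r_1\ge L/n$. In that case, the bound for independent blocks follows by conditioning on $A'$, and it absorbs the $O(n^{-1/3})$ error from Step 2. Together with finite-dimensional convergence to a continuous process, this bound implies (B.5) (Billingsley, 1999, Theorem 13.5).

**Step 4: the remainder.** Write
$$
T(r):=n^{-1/2}(S_{m_1+\lfloor Nr\rfloor}-S_{m_1})=T_{j(r)}+g(r)+e(r),
$$
where $g(r)$ comes from the gaps of completed periods and $e(r)$ from the current period or the leftover. Then
$$
s_n(Z_n-Z_n^*)=\langle A_n-\bar A,T\rangle+\langle\bar A,g\rangle+\langle\bar A,e\rangle+\big\{\langle\bar A,T_{j(\cdot)}\rangle-\langle A',T'_{j(\cdot)}\rangle\big\}. \tag{B.6}
$$
Only $O(L)$ indices lie outside blocks. By (A.2),
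$$
\mathbb E\|A_n-\bar A\|^2+\sup_r\mathbb E\|e(r)\|^2\le C\log^{-9}n,\qquad \mathbb E\|\bar A\|^2\le C\log n,
$$
$$
\mathbb E\sup_r\|T(r)\|^2\le C\log^3n,\qquad \mathbb E\sup_r\|g(r)\|\le Cn^{-1/5}.
$$
The last bound is obtained by adding the norms of the individual gap sums. The first two terms in (B.6) are thus uniformly $o_P(1)$. The third is $o_P(1)$ in $L^2[0,1]$ and at $r=1$.

On $\mathcal E_n$, the braces equal the sum of the eight inner products $\langle x,y\rangle$ with $x\in\{A',A'',A^0\}$ and $y\in\{T_j',T_j'',T_j^0\}$, other than $\langle A',T_j'\rangle$. For independent blocks, (B.3) and (B.4) give, uniformly in $j$,
$$
\mathbb E\langle x,y\rangle^2\le\|\mathbb E(x\otimes x)\|_{HS}\|\mathbb E(y\otimes y)\|_{HS}=o(s_n^2).
$$
Step 2 transfers this bound to the actual blocks.

Hence $Z_n-Z_n^*\to0$ in probability, both in $L^2[0,1]$ and at $r=1$. By (B.5) and continuous mapping, $U_n\overset D\to U$ along the chosen subsequence, since $\Lambda$ cancels. Every subsequence contains such a subsequence, which proves the theorem. ∎

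### B.2 Proof of Theorem 3.2

We may assume $a_m\le1$. Given increasing lengths $\ell_j$, with $\ell_0=1$, put
$$
\pi_j=2^{-j}a_{\ell_j}/3,\qquad p_j=\pi_j/\ell_j,\qquad n_j=\lceil\ell_j/(j\pi_j)\rceil .
$$
By (3), every corresponding window process has $\beta(m)\le a_m$. Let $Y^{(j)}$ be obtained by the same rule after deleting all levels $i\ge j$. This process is $\ell_{j-1}$-dependent. Since $\pi_{i+1}\le\pi_i/2$,
$$
\mathbb P(Y_t\ne Y_t^{(j)}\text{ for some }1\le t\le n_j)\le\sum_{i\ge j}(n_j+\ell_i)p_i\le2\pi_j(n_j/\ell_j+1)\to0 .
$$
It therefore suffices to compute the statistic from $X_t^{(j)}=K(Y_t^{(j)},\cdot)-\mu_P$. Write $S_t^{(j)}$ for the partial sums and $\theta_j=\mathbb EX_t^{(j)}$. We will arrange that
$$
\max_{t\le n_j}\mathbb E\|S_t^{(j)}-t\theta_j\|^2=o(n_j^2\|\theta_j\|^2). \tag{B.7}
$$
Then, at $n=n_j$, the path $nz_{\lfloor Nr\rfloor}/(m_1N\|\theta_j\|^2)$ converges in probability to $r$, in $L^2[0,1]$ and at $r=1$. After this rescaling, the numerator of $U_n$ tends to one and its denominator to zero, as required.

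*Part 1.* Choose a set $F$ with $0<P(F)<1$, and let $f=1_F-P(F)$. For $|x|\le1$, let $P_x$ have density $1+xf$ with respect to $P$. Then
$$
\mu_{P_x}=\mu_P+x\nu,\qquad \nu=\int f(y)K(y,\cdot)P(dy)\ne0, \tag{B.8}
$$
because $K$ is characteristic.

The hypothesis lets us choose $\ell_j$ with $\ell_j\pi_j\ge j^3\ell_{j-1}$. Let $I_t$ indicate that an active window contains $t$, and put $\bar\pi=\mathbb EI_t\le1/3$. Given the windows, draw the $Y_t$ independently from $P_{I_t-\bar\pi}$. The marginal is $P$.

With probability at least $\frac23(1-e^{-\pi_j})\ge\pi_j/3$, the point $t$ is covered at level $j$ and at no lower level. Hence $\|\theta_j\|\ge\pi_j\|\nu\|/3$. The left side of (B.7) is at most $Cn_j\ell_{j-1}$, and $\ell_{j-1}/(n_j\pi_j^2)\le j^{-2}$. This proves (B.7).

*Part 2.* Let $I_{i,t}$ indicate coverage of $t$ at level $i$. Set
$$
h_i=2^{-i}\pi_i^{-1/(2+\delta)},\qquad Y_t=\sum_ih_iI_{i,t},
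$$
and let $P$ be the law of $Y_t$. Minkowski's inequality gives $\mathbb E|Y_t|^{2+\delta}\le1$. The function $y\mapsto y$ has norm at most one in $\mathcal H$, so $\|\theta_j\|\ge h_j\pi_j/2$.

The left side of (B.7) is at most $Cn_jM_j$, where $M_j=\ell_{j-1}(1+\sum_{i<j}h_i)^2$. By hypothesis, we can choose $\ell_j$ so that
$$
\ell_j\pi_jh_j^2=4^{-j}\ell_j\pi_j^{\delta/(2+\delta)}\ge j^3M_j .
$$
Again (B.7) follows. ∎

### B.3 Proof of Theorem 3.3

Repeat Section B.1 with $v_n=u_n$, choosing $u_n$ to decrease so slowly that also $\omega_L/u_n^2\to0$. Then (B.3)–(B.6) remain valid, and $\zeta_i''=0$. The two training segments have equal lengths and opposite signs, so $A^0=0$.

On $\mathcal E_n$ we have $\bar A=A'$, and the braces in (B.6) equal $j(r)\langle A',d_n\rangle$. Their absolute value is largest at $r=1$, where it is $o_P(s_n)$. It remains to prove
$$
\sup_r|\langle A',e(r)\rangle|=o_P(s_n). \tag{B.9}
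$$

Choose $l_*$ with $1/\log n\le2^{-l_*}<2/\log n$. In each testing period, and in the leftover, let $e_t$ be the path of partial sums of $X/\sqrt n$, with $e_0=0$. For $0\le l\le l_*$, record time $0$ and then, successively, each first time at which the path is more than $2^{-l}$ from its last recorded value. Let $\tau_l(t)$ be the last recorded time up to $t$. Then $\|e_t-e_{\tau_l(t)}\|\le2^{-l}$.

Let $M_l$ count the nonzero recorded times over all periods and the leftover. Lemma C.1, applied with length $2L$, gives
$$
\mathbb EM_l\le C\omega_{2L}4^l .
$$
With probability tending to one, $M_0=0$ and $\sum_{l\le l_*}M_l\le\log^3n$. On this event,
$$
e_t=\sum_{l=1}^{l_*}(e_{\tau_l(t)}-e_{\tau_{l-1}(t)})+(e_t-e_{\tau_{l_*}(t)}).
$$
The last term contributes at most $2\|A'\|/\log n=o_P(1)$ to (B.9).

Let $\mathcal D_l$ be the set of nonzero values of the $l$th difference, over all periods and times. It has at most $M_l+M_{l-1}$ elements, each of norm at most $3\cdot2^{-l}$. Replace it by the empty set if it has more than $\log^3n$ elements. Then $\sum_{x\in\mathcal D_l}x^{\otimes4}$ is a function of the testing segment with norm at most $C\log^3n$.

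This segment is at distance at least $q$ from every training block. As in Step 2, Lemma C.4 lets us treat the segment and the training blocks as independent. For independent blocks, $\mathbb E\langle A',x\rangle^4\le Cs_n^2\|x\|^4$. Thus
$$
\mathbb E\sum_{x\in\mathcal D_l}\langle A',x\rangle^4\le Cs_n^2\omega_{2L}4^{-l}+Cn^{-1/3}.
$$
Taking fourth roots and summing,
$$
\sum_{l=1}^{l_*}\mathbb E\max_{x\in\mathcal D_l\cup\{0\}}|\langle A',x\rangle|\le Cs_n^{1/2}\omega_{2L}^{1/4}+Cl_*n^{-1/12}=o(s_n).
$$
This proves (B.9). Hence $Z_n\leadsto\Lambda B$ along the subsequences of Step 3. Applying (A.3) with $\mathcal C$ the graph of $B^\circ$ gives $G_n\overset D\to G$. ∎

### B.4 Proof of Theorem 3.4

**Step 1: the process.** Choose $\gamma\in(0,1]$ and lengths with $\ell_1\ge4$, $\ell_{j+1}\ge\ell_j^2$ and $\ell_ja_{\ell_j}\ge6\gamma$. Put $p_j=\gamma/\ell_j^2$. If $\ell_j$ is the first length exceeding $m$, then (3) gives
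$$
\beta(m)\le6\gamma/\ell_j\le\min(a_m,6/m).
$$

To each active window $\{s+1,\dots,s+\ell\}$, attach the tent $t\mapsto\max\{0,\min(t-s,s+\ell-t)\}$. Let $g_t$ be the maximum of all these tents at $t$, and put $\xi_t=g_t-g_{t-1}\in\{-1,0,1\}$. This variable depends only on windows containing $t$. Reflection of time shows that $\mathbb E\xi_t=0$, and $\sum\ell_jp_j<1$ gives $\mathbb P(\xi_t=0)>0$.

Given the windows, draw the $Y_t$ independently from the laws $P_{\xi_t}$ of (B.8). The marginal is $P$, and
$$
S_t=(g_t-g_0)\nu+M_t,
$$
where $M_t$ has conditionally independent, centered, bounded increments.

**Step 2: the limit.** Generate the increments of $M$ from three independent i.i.d. sequences, one for each value of $\xi_t$, all independent of the windows. By the ergodic theorem, the number of terms used from each sequence is linear in $t\le n$, up to a uniform $o_P(n)$ error. Donsker's theorem for i.i.d. Hilbert-valued variables then shows that $M_{\lfloor n\cdot\rfloor}/\sqrt n$ converges to a Brownian motion $W$, asymptotically independently of the windows.

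The covariance $\Sigma$ of $W(1)$ satisfies
$$
\langle\Sigma\nu,\nu\rangle\ge\mathbb P(\xi_0=0)\operatorname{Var}_P(\nu(Y))>0,
$$
since $\int f\nu\,dP=\|\nu\|^2>0$ and $\int f\,dP=0$. Define
$$
A=W(\eta)-W(1)+W(1-\eta),\qquad \Lambda^2=(1-2\eta)\langle\Sigma A,A\rangle,\qquad J=\frac{\langle A,\nu\rangle}{2\Lambda}.
$$
Then $\Lambda>0$ almost surely and $\mathbb P(J>0)=1/2$. The process $\langle A,W(\eta+(1-2\eta)r)-W(\eta)\rangle/\Lambda$ is a standard Brownian motion $B$, independent of $A$.

Take $n=n_j=\ell_j^2$. Windows of higher levels meet $[0,n]$ with probability at most $\sum_{i>j}(n+\ell_i)p_i\to0$. Tents of lower levels have height at most $n^{1/4}$. Tents of level $j$ have width $\sqrt n$ and height $\lfloor\sqrt n/2\rfloor$. With probability tending to one, those meeting $[0,n]$ are disjoint and avoid $0$, $m_1$, $n-m_1$ and $n$. Their rescaled positions in the testing segment converge to a Poisson process $\Pi$ on $[0,1]$ of intensity $\gamma(1-2\eta)$, independent of $W$.

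In the rescaled path these tents vanish in $L^2$, while their graphs converge to vertical segments. Skorokhod representation and (A.3) give
$$
G_{n_j}\overset D\to G^*:=\max\Big\{G,\ \max_{r\in\Pi}\max_{0\le u\le1}\Psi(B^\circ,r,B^\circ(r)+uJ)\Big\},
$$
where $G$ is computed from the same bridge $B^\circ$.

**Step 3: strict over-rejection.** Fix $c>8/3$. We can choose $\epsilon\in(0,1)$ with
$$
2/\epsilon<c<\sqrt3\,\epsilon^{-3/2}.
$$
Let $x=\min(\Delta_{1/2},1-\epsilon)$. For every $r$,
$$
\|x-x(r)\Delta_r\|_{L^2}\ge\int_0^1x-\frac{x(r)}2\ge\frac{\epsilon(1-\epsilon)}2 .
$$
Hence $\sup_r\Psi(x,r,x(r))\le2/\epsilon<c$. On the other hand, $\|x-\Delta_{1/2}\|_{L^2}^2=\epsilon^3/3$, so $\Psi(x,1/2,1)>c$.

Choose $\tau>0$ with $\mathbb P(J>\tau)>0$. Consider the event that $J>\tau$, that $B^\circ/\tau$ lies in a small uniform neighborhood of $x$, and that $\Pi$ has a point $r$ near $1/2$. It has positive probability, by independence and the full support of the Brownian bridge.

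If the neighborhoods are small enough, then on this event
$$
G<c,\qquad B^\circ(r)<\tau<B^\circ(r)+J,\qquad \Psi(B^\circ,r,\tau)>c .
$$
Thus $\mathbb P(G<c<G^*)>0$. Since $G^*\ge G$, the portmanteau theorem completes the proof. ∎

### B.5 Proof of Proposition 1

For bounded $K$, we have $m\alpha(m)\mathbb E\|X_0\|^2\le\kappa(m)\le Cm\alpha(m)$. Under the moment condition and $\alpha(m)\to0$, Hölder's inequality gives
$$
\kappa(m)\le m\alpha(m)^{\delta/(2+\delta)}\Big(\int_0^{\alpha(m)}Q^{2+\delta}\Big)^{2/(2+\delta)},
$$
and the last factor tends to zero. Finally, the terms of a convergent series with nonnegative nonincreasing terms are $o(1/m)$, so (1) implies the stated rate. ∎

### B.6 Proof of Proposition 2

Take $\ell_1=4$, $\ell_{j+1}\ge2\ell_j$ and $p_j=1/(j\ell_j^2)$. Among the active windows containing $t$, select one of the highest level, breaking ties by the latest start. Let $Y_t$ be its level times its sign, and let $Y_t=0$ if there is no such window. By (3), $\beta(m)=o(1/m)$.

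The process built from levels $1,\dots,j$ is finitely dependent. Its centered embedded sums therefore obey the central limit theorem, with some covariance $\Omega_j$. Having chosen $\ell_1,\dots,\ell_j$, choose $n_j\ge j$ at which the Prokhorov error in this theorem is at most $1/j$. Then require $\ell_{j+1}\ge jn_j$. Higher levels change $S_{n_j}$, including its centering, by $O(1/j)$ in $L^1$. On a suitable probability space,
$$
S_{n_j}/\sqrt{n_j\log j}=\gamma_j+o_P(1),\qquad \gamma_j\sim N(0,\Omega_j/\log j).
$$

By (A.1) and (3), $\operatorname{tr}\Omega_j\le C(1+\sum_{i\le j}\ell_i^2p_i)\le C\log j$. For a lower bound, put $o_i=\{K(i,\cdot)-K(-i,\cdot)\}/2$. Since $\sum\ell_ip_i\le1/2$, an active window of level $i$ is selected at $\ell_i/2$ or more of its points on average. Conditioning on the active windows, using the independent signs, and applying Jensen's inequality, we get
$$
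\Omega_j\succeq\sum_{i\le j}\frac1{4i}\,o_i\otimes o_i .
$$

Now $o_i\to0$ weakly and $\|o_i\|^2\to1/2$. For every finite-rank orthogonal projection $\Pi$, it follows that $\liminf_j\mathbb E\|(I-\Pi)\gamma_j\|^2\ge1/8$. A centered Gaussian vector satisfies $\mathbb E\|\gamma\|^4\le3(\mathbb E\|\gamma\|^2)^2$. The Paley–Zygmund inequality thus gives
$$
\liminf_j\mathbb P(\|(I-\Pi)\gamma_j\|>1/5)\ge1/12 .
$$
Tightness of $S_n/b_n$ therefore forces $\sqrt{n_j\log j}/b_{n_j}\to0$. As $\|\gamma_j\|=O_P(1)$, any limit is zero. ∎

## Appendix C: Auxiliary Lemmas

Lemmas C.1–C.3 are stated under Assumption 1. The first adapts the stopping argument of Hoffmann-Jørgensen (1974).

**Lemma C.1.** *Let $\mathcal N(L,x)$ be the largest number of disjoint intervals $I\subset\{1,\dots,L\}$ with $\|\sum_{t\in I}X_t\|>x$. There is a bounded sequence $\omega_L$ such that, for all large integers $L$,*
$$
\mathbb E\mathcal N(L,x)\le\omega_LL/x^2\qquad\text{whenever }x\ge(L\log^7L)^{1/2} .
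$$
*Under Assumption 2, one can take $\omega_L\to0$.*

*Proof.* Since $\int_0^uQ^2\to0$ as $u\to0$, we may replace $\alpha$ by a strictly positive nonincreasing majorant satisfying the same assumption. Put $R=x/32$. Let $q$ be the smallest positive integer with $\mathbb P(\|X_0\|>R/q)\ge\alpha(q)$. It exists, and $q\to\infty$ as $R\to\infty$. Its definition and minimality give
$$
\frac{\alpha(q)}q\le\frac{\kappa(q)}{R^2},\qquad
\mathbb E\big[\|X_0\|1\{\|X_0\|>2R/q\}\big]\le\frac q{2R}\int_0^{\alpha(q-1)}Q^2\le\frac{\kappa(q-1)}R .
$$

Let $X_t'$ be the centered version of $X_t1\{\|X_t\|\le2R/q\}$, with partial sums $S_t'$. Then $\|X_t'\|\le4R/q$. The maximal number of disjoint intervals on which the sum of $X_t-X_t'$ exceeds $R$ in norm has expectation at most $2L\kappa(q-1)/R^2$.

Set $\tau_0=0$, and let $\tau_{i+1}$ be the first $t>\tau_i$ with $\|S_t'-S'_{\tau_i}\|>9R$. Let $M$ count the $i\ge1$ with $\tau_i\le L$. Over an interval containing at most one $\tau_i$, the increment of $S'$ has norm at most $9R+13R+9R=31R$. Hence at most $(M-1)_+$ disjoint intervals have larger increments.

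Each cell $((l-1)q,lq]$ contains at most one $\tau_i$. Let $E_l$ be the event that it contains one. If it contains $\tau_i$ and $\tau_{i+1}\le L$, then $(l+1)q<L$ and the event
$$
F_l=\Big\{\max_{t\le L}\|S'_{(l+1)q+t}-S'_{(l+1)q}\|>R\Big\}
$$
occurs, because $2q$ terms contribute at most $8R$. By (A.2), $\rho:=\mathbb P(F_l)\le CL\log^3L/R^2\le1/2$ for large $L$. Mixing gives
$$
\mathbb E(M-1)_+\le\sum_{l:(l+1)q<L}\mathbb P(E_l\cap F_l)\le\rho\,\mathbb EM+L\alpha(q)/q .
$$
Also $\mathbb EM\le\rho+\mathbb E(M-1)_+$, so $\mathbb E(M-1)_+\le2\rho^2+2L\alpha(q)/q$. Altogether,
$$
\mathbb E\mathcal N(L,x)\le C\{\kappa(q)+\kappa(q-1)+1/\log L\}\,L/x^2 .
$$
Since $q\to\infty$ as $L\to\infty$, uniformly over the admissible $x$, the lemma follows. ∎

The next proof compares successive dyadic scales, as Ibragimov (1975) did for variances under $\rho$-mixing. We apply the comparison to truncated covariance operators.

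**Lemma C.2.** *For fixed $0<u<v$, $\|\Sigma_n(v)-\Sigma_n(u)\|_{HS}=o(1+\sigma_n)$.*

*Proof.* Define
$$
F_R(x)=e^{-\|x\|^2/(2R^2)}x\otimes x,\qquad V(L,R)=L^{-1}\mathbb EF_R(S_L).
$$
As a map into the Hilbert–Schmidt operators, $F_R$ satisfies $\|DF_R(x)\|\le C\|x\|$ and $\|D^3F_R(x)\|\le C/R$. For $1\le q\le L$, we compare $\mathbb EF_R(S_{2L})$ with $2\mathbb EF_R(S_L)$ in three steps.

First, let $x=S_L$ and $y=S_{2L+q}-S_{L+q}$. By (A.2), $\mathbb E\|S_{2L}-x-y\|^2\le Cq\log L$. Replacing $S_{2L}$ by $x+y$ therefore costs at most $C\sqrt{qL}\log L$.

Second, replacing $y$ by an independent copy costs at most $CR^2\alpha(q)$. By projection and dominated convergence, it suffices to show this in finite dimension with a dimension-free constant. For a standard Gaussian vector $g$,
$$
F_R(w)=R^2\,\mathbb E_g\big[(I-g\otimes g)e^{i\langle g,w\rangle/R}\big].
$$
For each $g$, the replacement changes $\mathbb Ee^{i\langle g,x+y\rangle/R}$ by at most $16\alpha(q)$. For symmetric $M$ with $\|M\|_{HS}=1$, we have $\mathbb E_g|\langle M,I-g\otimes g\rangle_{HS}|\le\sqrt2$. The bound follows by duality.

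Third, take $x$ and $y$ independent. The map $y\mapsto F_R(x+y)-F_R(x)-F_R(y)$ vanishes at zero, and its second derivative is bounded by $C\|x\|/R$. Its linear Taylor term has mean zero. Its expectation thus has norm at most $C(L\log L)^{3/2}/R$.

Taking $L=2^k$, $R=R_{k+1}$ and $q=\lceil\sqrt L\rceil$, we conclude that
$$
\|V(2^{k+1},R_{k+1})-V(2^k,R_{k+1})\|_{HS}\le Ck^{-7/2}.
$$
Put $V_k=V(2^k,R_k)$, $J_k=V(2^k,R_{k+1})-V_k\succeq0$ and $W_k=\sum_{i<k}J_i$. The errors above are summable, so $\|V_k-W_k\|_{HS}$ is bounded. Positivity gives
$$
\|W_{k+1}\|_{HS}^2\ge\|W_k\|_{HS}^2+\|J_k\|_{HS}^2 .
$$
Therefore either $\|J_k\|_{HS}\to0$ or $\|V_k\|_{HS}\to\infty$.

In the first case, note that $e^{-r^2/(2R_{k+1}^2)}-e^{-r^2/(2R_k^2)}$ is bounded away from zero for $u\sqrt n\le r\le v\sqrt n$. Hence $0\preceq\Sigma_n(v)-\Sigma_n(u)\preceq C_{u,v}J_k$, and the claim follows.

In the second case, (B.1), which is a consequence of Lemma C.1, bounds the trace of $\Sigma_n(v)-\Sigma_n(u)$ by $Cv^2/u^2$. It also gives
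$$
\|V_k\|_{HS}\le\sigma_n+L^{-1}R_k^2\,\mathbb P(\|S_L\|>\sqrt n)\le\sigma_n+C .
$$
Thus $\sigma_n\to\infty$, and the claim follows again. ∎

**Lemma C.3.** *$\liminf_n\sigma_n>0$.*

*Proof.* Write $S_m^h=\langle h,S_m\rangle=\sum_{t=1}^m\{h(Y_t)-\mathbb Eh(Y_t)\}$.

*Step 1: for some $h$, the family $\{S_m^h\}$ is not tight.* Suppose otherwise, and fix any $h\in\mathcal H$. Strong mixing implies ergodicity, so Schmidt's theorem gives $S_m^h=g_0-g_m$. By the ergodic theorem,
$$
M^{-1}\sum_{m\le M}\arctan S_m^h\to\psi(g_0)\quad\text{a.s.},\qquad \psi(x):=\mathbb E\arctan(x-g_0).
$$
Since $\psi$ is strictly increasing, $g_0$ is measurable with respect to $\sigma(Y_t:t\ge1)$, up to null sets. Backward sums show the same for $\sigma(Y_t:t\le0)$.

Regard $g_0$ as a function of the past and $g_m$ as a function of the future. Then $\mathbb Ee^{iS_m^h}$ is within $16\alpha(m)$ of $|\mathbb Ee^{ig_0}|^2$, so
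$$
|\mathbb Ee^{iS_{m+1}^h}-\mathbb Ee^{iS_m^h}|\le32\alpha(m). \tag{C.1}
$$
The space $\mathcal H+\mathbb R$ is dense in $L^1(P)$. Otherwise a nonzero annihilator $f$ with $|f|\le1$ would give a second law $(1+f)P$ with embedding $\mu_P$. Hence (C.1) extends to $h=2\pi1_F$, where $0<P(F)<1$. It then reads $|e^{-2\pi iP(F)}-1|\le32\alpha(m)$, which is false for large $m$.

*Step 2: a starting scale.* Fix a unit vector $h$ as in Step 1. Put $\phi_m(\theta)=\mathbb Ee^{i\theta S_m^h}$ and $D(m,\theta)=1-|\phi_m(\theta)|^2$. There are arbitrarily small $\theta_0>0$ with $D(t_0,\theta_0)\ge\theta_0^{1/4}$ for some $t_0$.

Otherwise the symmetrized sums would be tight, and so would $S_m^h-b_m$, where $b_m$ is a median. Stationarity would give $|b_{m+m'}-b_m-b_{m'}|\le C$, and hence $|b_m-b_{rm}/r|\le C$ for all $r$. Since $b_m/m\to0$ by (A.2), the medians would be bounded. This contradicts Step 1.

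*Step 3: propagation.* For $0<\theta\le1$, shift the second of two adjacent sums by $q=\lceil\theta^{-1/2}\rceil$. This gives
$$
|\phi_{m+m'}(\theta)-\phi_m(\theta)\phi_{m'}(\theta)|\le2q\theta\,\mathbb E\|X_0\|+16\alpha(q)\le C\sqrt\theta .
$$
Iterating, if $D(m,\theta)\ge d\ge0$ and $m'\ge rm$ for an integer $r\ge1$, then
$$
D(m',\theta)\ge1-(1-d)^r-C_0r\sqrt\theta\ge rd-(rd)^2-C_0r\sqrt\theta . \tag{C.2}
$$
Also $D(m,\theta/16)\ge D(m,\theta)/256$, because $1-\cos2x\le4(1-\cos x)$.

Set $\theta_j=16^{-j}\theta_0$, $t_j=128^jt_0$ and $\delta_j=\theta_j^{1/4}=2^{-j}\delta_0$. Suppose $D(t_j,\theta_j)\ge c\delta_j$ with $0\le c\le1$. Applying (C.2) with $r=128$ yields
$$
D(t_{j+1},\theta_{j+1})\ge\{c-(1+128C_0)\delta_{j+1}\}\delta_{j+1}.
$$
Choose $\theta_0$ so that $(1+128C_0)\delta_0\le1/2$. Induction then gives $D(t_j,\theta_j)\ge\delta_j/2$ for all $j$.

*Step 4: conclusion.* For large $n$, choose $j$ with $\theta_j\le n^{-1/2}<16\theta_j$. Then $t_j\asymp n^{7/8}$ and $\delta_j\asymp n^{-1/8}$. Use (C.2) with $d=\delta_j/2$ and $r=\lfloor L/t_j\rfloor$. Since $rd\asymp L/n\to0$, we obtain $D(L,\theta_j)\ge c_*L/n$ for some $c_*>0$. On the other hand, (B.1) gives, for fixed $v>1$,
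$$
D(L,\theta_j)\le\mathbb E\min\{(\theta_jS_L^h)^2,4\}\le\frac Ln\big(\|\Sigma_n(v)\|_{HS}+C/v^2\big).
$$
For a large fixed $v$, it follows that $\|\Sigma_n(v)\|_{HS}\ge c_*/2$. Lemma C.2 now gives $\sigma_n\ge c_*/2-o(1+\sigma_n)$. ∎

**Lemma C.4.** *Let $\xi_1,\dots,\xi_d$ be bounded Hilbert-valued functions of the series on $d$ intervals at mutual distances at least $q$. Let $\Phi$ be a multilinear form with $|\Phi(x_1,\dots,x_d)|\le\prod_i\|x_i\|$. Then*
$$
|\mathbb E\Phi(\xi_1,\dots,\xi_d)-\Phi(\mathbb E\xi_1,\dots,\mathbb E\xi_d)|\le Cd\,\alpha(q)\prod_i\|\xi_i\|_\infty .
$$

*Proof.* Number the intervals chronologically. By the Riesz representation theorem, $\Phi(\xi_1,\dots,\xi_d)=\langle\xi_1,\zeta\rangle$, where $\zeta$ depends only on the later intervals and $\|\zeta\|\le\prod_{i>1}\|\xi_i\|$. By (A.1), replacing $\xi_1$ by its mean costs at most $C\alpha(q)\prod_i\|\xi_i\|_\infty$. Repeat with the remaining variables. ∎

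**Lemma C.5.** *Every window process satisfies (3).*

*Proof.* Delete all windows containing both $0$ and $m$. The probability that any of them is active is at most $\epsilon=\sum_{j:\ell_j>m}\ell_jp_j$. After deletion, $(Y_t)_{t\le0}$ and $(Y_t)_{t\ge m}$ are independent. Deletion changes their joint law, and each of the two marginal laws, by at most $\epsilon$ in total variation. The triangle inequality gives $\beta(m)\le3\epsilon$. ∎
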